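# Approximately Fair Bandwidth Allocation from Aggregate Prices: Perturbed Capacities and a Tight Bound for Monotone Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Known price based protocols approximate all canonical social welfare functions (symmetric, concave, non-decreasing, and zero at zero) within a logarithmic factor, but each link must see the rate of every flow that uses it. Goel and Nazerzadeh asked whether an aggregate measure can replace this information. For bandwidth allocation, we show that the total load suffices for a polylogarithmic factor.

Consider a network with at most $N$ links and $N$ fixed routes. Each link lowers its capacity once by a small random amount, and then posts a single price computed from its load. With high probability, the equilibrium is an $O(\log^3 N)$ approximation for every canonical function and every population of flows at once. When flows may have peak rates, we prove a matching $\Omega(\log^3 N)$ bound for all protocols whose demands are continuous and non-increasing in the loads on each route.

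The upper bound rests on a smoothed analysis of packing constraints. This analysis also shows that, under randomly perturbed capacities, max-min fairness approximates every canonical function and every Pareto optimal allocation approximates the maximum throughput. For Leontief utilities, our protocol uses logarithmically many aggregates per resource and loses one more logarithmic factor.

## 1 Introduction

A planner who divides resources among agents may care about total utility, about the worst-off agent, or about anything in between. A single allocation can serve all of these goals up to a logarithmic factor [14, 9]. Cho and Goel [6] supported such an allocation by prices. Goel and Nazerzadeh [10] extended their protocol to Leontief utilities and bounded its convergence time.

These protocols use *truncated* prices. To quote a price to one agent, a resource caps the rate of every other agent at that agent's rate and recomputes its load. In ordinary congestion control [13], a link measures only its total load and posts one price. The third open problem in [10] asks whether aggregate information is enough.

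A familiar example suggests that it is not. Take $k$ unit links, one short flow on each link, and $k$ long flows that cross all the links. Max-min fairness has throughput less than 2, although $k$ is possible. Section 5 shows that, on this network, every monotone load based protocol that treats the links identically loses a factor of $k/2$ on some population.

The example depends on a coincidence: the long flows fill all $k$ links at the same moment. If the capacities differ, the long flows stop at the smallest one and leave room on the others. We prove that a small random perturbation limits such coincidences in every network, even when the traffic is chosen afterwards.

### Problem description

A *network* consists of resources $j$ with capacities $c_j>0$ and a list of *types* $r$. Each type is a nonzero vector of Leontief coefficients $a_{rj}\in[0,1]$. Let $S_r=\{j:a_{rj}>0\}$, and let $a_{\min}$ be the least positive coefficient. Throughout, $N\ge2$ bounds both the number of resources and the number of types. In *bandwidth allocation* all coefficients are 0 or 1. Resources are then called links, and a type is a route, which may be any set of links.

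A *population* is a set of $n$ agents. Agent $i$ has a type $r(i)$ and a peak rate $b_i>0$, and we write $a_{ij}$ and $S_i$ for the data of its type. An allocation $\mathbf x\ge0$ puts load $y_j(\mathbf x)=\sum_i a_{ij}x_i$ on resource $j$. It is *feasible* if $\mathbf x\le\mathbf b$ and $\mathbf y(\mathbf x)\le\mathbf c$. The model of [10] is the case in which each agent has its own type and the peak rates are too large to matter.

A function $U:\mathbb R_+^n\to\mathbb R$ is *canonical* if it is symmetric, concave and non-decreasing, with $U(0)=0$.

**Definition 1.** *A feasible allocation $\mathbf x$ is $\alpha$-fair if $\alpha U(\mathbf x)\ge U(\mathbf x')$ for every canonical $U$ and every feasible $\mathbf x'$.*

This is the meaning of the term in [10]. It differs from that of Mo and Walrand [17].

**Aggregate protocols:** Suppose each resource posts a price $l_j$ that increases with its load, and each agent wants less as $w_i=\sum_j a_{ij}l_j$ grows. The equilibria of such a protocol have the following form.

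**Definition 2.** *A monotone aggregate protocol gives each type $r$ a continuous demand function $d_r(\mathbf y,b)\in[0,b]$. It depends only on the peak rate $b$ and the loads $y_j$ for $j\in S_r$, and it is non-increasing in each load. An equilibrium is an allocation with $x_i=d_{r(i)}(\mathbf y(\mathbf x),b_i)$ for all $i$. The protocol is $\alpha$-fair if every equilibrium of every population is feasible and $\alpha$-fair.*

Equilibria exist by Brouwer's theorem. The demand functions may depend on the whole network and on random choices made in advance. They may not depend on the population.

### Our Results

1. **Perturbed capacities reconcile fairness and efficiency (Section 2).** In bandwidth allocation, multiply the capacities by independent Gaussians with mean 1 and standard deviation $\sigma\le1/(6\sqrt{\ln N})$. With high probability, for every population, the max-min fair allocation is $O(\sigma^{-2}\log^2N)$-fair. Every Pareto optimal allocation has throughput within the same factor of the maximum.

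2. **One price per link suffices (Section 3).** We give a monotone aggregate protocol for bandwidth allocation that is $O(\log^3N)$-fair with probability at least $1-1/N$. The ratio depends on neither the capacities nor the number of agents. In continuous time, the protocol approaches its equilibrium in time polylogarithmic in the instance parameters. For Leontief utilities, $L=1+\lfloor\log_2(1/a_{\min})\rfloor$ aggregates per resource give ratio $O(L\log^3N)$.

3. **The exponent 3 is optimal (Section 4).** On some networks with unit capacities, every monotone aggregate protocol has ratio $\Omega(\log^3N)$. The proof uses peak rates and chooses the population after the protocol is fixed. Truncated prices are $O(\log N)$-fair on the same populations.

Thus the best ratio for bandwidth allocation under Definition 2 is $\Theta(\log^3N)$. Section 5 shows that the protocol must break the symmetry between links, and that the total load alone is not enough for Leontief utilities.

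### Related Work

Simultaneous approximation of welfare functions goes back to Kumar and Kleinberg [14] and Goel and Meyerson [9]. The closest work is [6, 10]. Besides the truncated protocols, those papers give algorithms that use only total loads, but which need a synchronized start from a prescribed state.

Stateless load based algorithms are known for one objective at a time. Awerbuch and Khandekar [2] treat linear objectives, and Marašević, Stein and Zussman [15] treat the Mo–Walrand family. Goel, Hulett and Plaut [8] support the optimum of a given CES welfare function by nonlinear prices.

Bertsimas, Farias and Trichakis [4] study the worst-case throughput loss of fair rules. For agents with equal maximum utilities, the loss is a factor $\Theta(n)$ for max-min fairness and $\Theta(\sqrt n)$ for proportional fairness. Cao, Ding and Granot [5] give exact bounds. Our first result is a smoothed counterpart, in the sense of Spielman and Teng [19], for bandwidth allocation.

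Several of our tools are borrowed. The idea that exponential noise can stand in for exponential weights comes from Kalai and Vempala [12]. Approximating a flow by a sample of its routes is Maurey's method [18], and our way of combining capacity scales resembles Derrida's hierarchical energy model [7]. Offering a rate proportional to unused capacity is due to Jaffe [11] and also appears in Phantom [1]. The convergence proof uses a potential of the kind introduced in [13].

## 2 Perturbed Capacities

A *flow* $\mathbf z\ge0$ assigns a total rate to each type, and has loads $y_j(\mathbf z)=\sum_r a_{rj}z_r$. Every allocation defines a flow with the same loads and the same total rate. Fix $\kappa\ge4$ and perturbed capacities $\mathbf v$. Resource $j$ is *tight* under $\mathbf z$ if $y_j(\mathbf z)\ge v_j-c_j/\kappa$.

**Definition 3 (Dispersion).** *The vector $\mathbf v$ is $(\kappa,B)$-dispersed if $\mathbf c/2\le\mathbf v\le2\mathbf c$ and every flow $\mathbf z$ with $\mathbf y(\mathbf z)\le\mathbf v$ satisfies*
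$$\sum_{j\text{ tight under }\mathbf z}c_j\le B\|\mathbf z\|_1 .$$

In bandwidth allocation, this says that an average unit of flow crosses $O(B)$ tight links, however the flow is chosen.

### 2.1 Random capacities are dispersed

A random variable is *$\kappa$-smooth* if it has a density $f$ such that $f(s)e^{-\kappa s}$ is non-increasing on $\mathbb R$. An example is $1-E/\kappa$, where $E$ is exponential with mean 1.

**Theorem 1.** *Let $v_j=\xi_jc_j$, where the $\xi_j$ are independent and $\kappa$-smooth, and let $0<\delta<1$. With probability at least $1-\delta-\sum_j\Pr[\xi_j\notin[\frac12,2]]$, the vector $\mathbf v$ is $(\kappa,B)$-dispersed for*
$$B=O\left(\kappa^2\log N+\log(1/\delta)\right).$$

The proof gives a score to each short list of types. The score rewards resources that the list nearly fills and penalizes those that it overfills. With high probability no list has a high score. A flow with many tight resources would produce a high-scoring list by sampling.

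The score is built from the function
$$G(u)=\tfrac1{32}\left(e^{2u}-\tfrac14e^{3u}\right).$$
We need two facts about $G$, both proved in Appendix B.

**Lemma 2.** *If $\xi$ is $\kappa$-smooth and $\lambda$ is a fixed real number, then $\mathbb E\exp G(\kappa(\lambda-\xi))\le1$.*

**Lemma 3.** *Fix a number $\xi\le2$. Let $X$ be a sum of independent random variables with values in $[0,1/(36\kappa^2)]$, and suppose $\mathbb EX\le\xi$. Then $\mathbb E\,G(\kappa(X-\xi))\ge0$. If also $\mathbb EX\ge\xi-1/\kappa$, this expectation is at least $1/500$.*

*Proof of Theorem 1.* First fix $T>0$ and $\delta'\in(0,1)$, and consider flows of total rate at most $T$. Divide the resources with $c_j\le4T$ into layers
$$I_\ell=\{j:\ 2T/2^\ell<c_j\le4T/2^\ell\},\qquad \ell=0,\dots,\ell^*.$$
Add a null type whose coefficients are all zero. Let $s=\lceil18\kappa^2\rceil$, and call a sequence of $2^\ell s$ types an *$\ell$-word*. For an $\ell$-word $\omega$ and $j\in I_\ell$, define
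$$X_j(\omega)=\frac{T}{2^\ell s\,c_j}\sum_k a_{\omega_kj},\qquad g_\ell(\omega)=\sum_{j\in I_\ell}G\big(\kappa(X_j(\omega)-\xi_j)\big).$$
Each letter contributes at most $1/(2s)\le1/(36\kappa^2)$ to $X_j$. Define the score by $H_0=g_0$ and
$$H_\ell(\omega)=g_\ell(\omega)+H_{\ell-1}(\omega')+H_{\ell-1}(\omega''),$$
where $\omega'$ and $\omega''$ are the two halves of $\omega$.

*No word has a high score.* Let $Z_\ell=\sum_\omega e^{H_\ell(\omega)}$, summed over all $\ell$-words. By Lemma 2 and independence, $\mathbb Ee^{g_\ell(\omega)}\le1$ for each fixed $\omega$. Hence $\mathbb EZ_0\le(N+1)^s$. The function $H_{\ell-1}$ depends only on the noise in the layers before $\ell$, so
$$\mathbb E[Z_\ell\mid\text{noise in }I_0,\dots,I_{\ell-1}]\le Z_{\ell-1}^2 .$$
By Jensen's inequality, $Z_\ell^{1/2^\ell}$ is therefore a supermartingale. Its final expectation is at most $(N+1)^s$. By Markov's inequality, with probability at least $1-\delta'$ every $\ell^*$-word satisfies
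$$2^{-\ell^*}H_{\ell^*}(\omega)\le M:=s\ln(N+1)+\ln(1/\delta').\tag{1}$$

*Tight resources force a high score.* Fix noise for which (1) holds and all $\xi_j\in[\frac12,2]$. Take any $\mathbf z$ with $\|\mathbf z\|_1\le T$ and $\mathbf y(\mathbf z)\le\mathbf v$. A tight resource has $T\ge y_j\ge c_j/4$, so it belongs to a layer.

Draw an $\ell^*$-word with independent letters. Each letter is $r$ with probability $z_r/T$, and null with the remaining probability. For $j\in I_\ell$, the variable $X_j$ of each constituent $\ell$-word has mean $y_j/c_j\le\xi_j$. Averaging (1) over the word and applying Lemma 3 gives
$$M\ \ge\ \sum_\ell2^{-\ell}\,\mathbb Eg_\ell\ \ge\ \frac1{500}\sum_\ell2^{-\ell}\,\big|\{j\in I_\ell\text{ tight}\}\big|\ \ge\ \frac1{2000\,T}\sum_{j\text{ tight}}c_j.\tag{2}$$

*All values of $T$.* The zero flow has no tight resource. For any other flow, let $T$ be the integer power of two with $\|\mathbf z\|_1\le T<2\|\mathbf z\|_1$. If no capacity lies in $[T/N,4T]$, the tight resources have total capacity at most $T$. The other values of $T$ number at most $N(\log_2N+3)\le4N^2$. Take a union bound over them with $\delta'=\delta/(4N^2)$. Then (2) proves the theorem with $B=4000M$. □

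### 2.2 Fairness

The max-min fair allocation raises all rates together, and freezes an agent when it reaches its peak rate or one of its resources fills. We need a relaxed version of the resulting property.

**Definition 4.** *Let $D\ge1$. An allocation with $\mathbf x\le\mathbf b$ and $\mathbf y(\mathbf x)\le\mathbf v$ is $D$-bottlenecked if each agent $i$ satisfies at least one of the following:*

(a) *$Dx_i\ge b_i$, or $Dx_i\ge c_j$ for some $j\in S_i$.*

(b) *Some $j\in S_i$ has $y_j(\mathbf x)\ge v_j-c_j/(2\kappa)$, and every agent $k$ that uses $j$ has $x_k\le Dx_i$.*

**Theorem 4.** *Let $\mathbf v$ be $(\kappa,B)$-dispersed, and let $\mathbf x$ be a $D$-bottlenecked allocation for any population. Put $\alpha=8D(B+\kappa)/a_{\min}$. Then $\alpha U(\mathbf x)\ge U(\mathbf x')$ for every canonical $U$ and every allocation $\mathbf x'\le\mathbf b$ with $\mathbf y(\mathbf x')\le2\mathbf c$.*

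*Proof.* Fix $t>0$, and put $f_i=\min\{x_i,t\}$ and $f_i'=\min\{x_i'/\alpha,t\}$. By Lemma 12 in Appendix A, it suffices to prove $\sum_if_i'\le\sum_if_i$.

Let $P$ be the set of agents with $x_i<t$ that satisfy (b). Choose a resource as in (b) for each of them, and let $J$ be the set of chosen resources. Let $Q=\{i:x_i'<\alpha t/2\}$. Consider the flow $\mathbf z$ in which each $i\in Q$ sends $\min\{x_i,Dt\}$ and the other agents send nothing. Then $\mathbf y(\mathbf z)\le\mathbf v$ and $\|\mathbf z\|_1\le D\sum_{i\in Q}f_i$.

We claim that every $j\in J$ is tight under $\mathbf z$. Each user $k$ of $j$ has $x_k\le Dt$, so the users in $Q$ keep their rates. A user outside $Q$ has $x_k\le Dt\le2Dx_k'/\alpha$. Removing these users lowers the load by at most $4Dc_j/\alpha\le c_j/(2\kappa)$, which proves the claim. Dispersion now gives
$$\sum_{i\in P}f_i'\le\frac1{\alpha a_{\min}}\sum_{j\in J}y_j(\mathbf x')\le\frac{2BD}{\alpha a_{\min}}\sum_{i\in Q}f_i\le\frac12\sum_{i\in Q}f_i.\tag{3}$$

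Next take $i\notin P$. If $x_i<t$, then (a) holds, so $x_i'\le2Dx_i/a_{\min}$ and $f_i'\le f_i/2$. If $x_i\ge t$, then $f_i'\le t=f_i$, and $f_i'\le f_i/2$ when $i\in Q$. Therefore
$$\sum_{i\notin P}f_i'\le\sum_if_i-\frac12\sum_{i\in Q}f_i .$$
Adding (3) completes the proof. □

**Corollary 5.** *Multiply the capacities by independent Gaussians with mean 1 and standard deviation $0<\sigma\le1/(6\sqrt{\ln N})$. With probability $1-O(1/N)$, the following hold in the perturbed network for every population, with $\alpha=O(\sigma^{-2}\log^2N/a_{\min})$:*

1. *The max-min fair allocation is $\alpha$-fair.*
2. *Every Pareto optimal allocation has at least $1/\alpha$ of the maximum throughput $\sum_ix_i$.*

*Proof.* Let $\tau=3\sqrt{\ln N}$ and $\kappa=\tau/\sigma$. Then $\kappa\ge4$ and $\tau\sigma\le\frac12$. Above $1-\tau\sigma$, the logarithm of the Gaussian density has slope at most $\kappa$. Below that point, replace the logarithm by its tangent line. The new tail has mass at most $e^{-\tau^2/2}\le N^{-4}$.

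After normalization we obtain a $\kappa$-smooth law. It is within total variation distance $N^{-4}$ of the Gaussian and puts mass $O(N^{-4})$ outside $[\frac12,2]$. By Theorem 1 with $\delta=1/N$, the Gaussian capacities are $(\kappa,B)$-dispersed with probability $1-O(1/N)$, where $B=O(\sigma^{-2}\log^2N)$.

The max-min fair allocation is 1-bottlenecked, so Theorem 4 gives part 1. In a Pareto optimal allocation $\mathbf x$, every agent is at its peak rate or uses a full resource. Hence every feasible $\mathbf x'$ satisfies
$$\sum_ix_i'\le\sum_ix_i+\frac1{a_{\min}}\sum_{j\text{ full}}v_j\le\Big(1+\frac{2B}{a_{\min}}\Big)\sum_ix_i .\qquad\square$$

## 3 An Aggregate Protocol

We return to arbitrary fixed capacities. The resources now supply the noise themselves, and fairness is measured against the true capacities $\mathbf c$. Let $\kappa=8\ln N$ and $\beta=1+\lceil\log_2(N/a_{\min})\rceil$, and let $\gamma>0$ be a rate parameter.

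**Perturbed-Capacity Protocol:**

Each resource draws, once and independently, an exponential variable $E_j$ with mean 1. It sets $v_j=c_j\max\{\frac12,1-E_j/\kappa\}$. At all times, its *offer* and its price are
$$o_j=\kappa\max\{v_j-y_j,0\},\qquad l_j=o_j^{-\beta}.$$
Agent $i$ observes $w_i=\sum_{j\in S_i}a_{ij}l_j$ and follows
$$\frac{dx_i}{dt}=\gamma(d_i-x_i),\qquad d_i=\min\{b_i,w_i^{-1/\beta}\}.\tag{4}$$

A zero offer means an infinite price and zero demand. Since $N^{1/\beta}\le2$ and $a_{\min}^{-1/\beta}\le2$,
$$\tfrac12\min_{j\in S_i}o_j\le w_i^{-1/\beta}\le2\min_{j\in S_i}o_j.\tag{5}$$
The derivative of $w_i^{-1/\beta}$ with respect to each offer lies in $[0,2]$. Thus the demands are Lipschitz, (4) has a unique solution, and the protocol satisfies Definition 2.

**Theorem 6.** *With probability at least $1-1/N$, the Perturbed-Capacity Protocol is $O(\log^3N/a_{\min})$-fair. In particular, it is then $O(\log^3N)$-fair for bandwidth allocation.*

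*Proof.* We have $\Pr[E_j/\kappa>\frac12]=N^{-4}$. By Theorem 1 with $\delta=1/(2N)$, the vector $\mathbf v$ is $(\kappa,O(\log^3N))$-dispersed with probability at least $1-1/N$.

Let $\mathbf x$ be an equilibrium of any population. If $y_j\ge v_j$, all users of $j$ have rate zero, which is a contradiction. So $\mathbf y<\mathbf v\le\mathbf c$, and $\mathbf x$ is feasible.

Suppose $x_i<b_i$, and let $j$ have the least offer in $S_i$. By (5), $o_j\le2x_i$, and every user $k$ of $j$ has $x_k\le2o_j\le4x_i$. If $4x_i<c_j$, then also $v_j-y_j=o_j/\kappa\le c_j/(2\kappa)$. Thus $\mathbf x$ is 4-bottlenecked, and Theorem 4 applies. □

### 3.1 Convergence time analysis

Scale the capacities so that the least is 1, and let $c_{\max}$ be the largest. Put $\rho=\max\{n,N,c_{\max},1/a_{\min},1/\min_ib_i\}$.

**Theorem 7.** *For every outcome of the random draws and every population, the equilibrium $\mathbf x^*$ is unique. Start from any state with $0\le x_i\le\min\{b_i,c_{\max}\}$, and let $0<\epsilon<1$. After time $O\big(\frac1\gamma(\log^2\rho+\log\frac1\epsilon)\big)$, the allocation remains feasible and satisfies $|x_i-x_i^*|\le\epsilon x_i^*$ for all $i$.*

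*Proof.* Rescale time so that $\gamma=1$. The dynamics preserve $0\le\mathbf x\le\mathbf b$. By (5), the slack $s_j=v_j-y_j$ satisfies
$$\dot s_j\ge\tfrac12-s_j-2n\kappa\max\{s_j,0\}.$$
Let $s_0=1/(4+8n\kappa)$. Whenever $s_j\le s_0$, we have $\dot s_j\ge\frac14+\max\{-s_j,0\}$. Initially $s_j\ge-nc_{\max}$. So after time $O(\log\rho)$ all slacks stay at least $s_0$, and $d_i\ge\min\{b_i,\kappa s_0/2\}$. One time unit later, at a time $t_1$, all rates and offers are at least $\rho^{-O(1)}$.

On the bounded convex set $\{0<\mathbf x\le\mathbf b,\ \mathbf y<\mathbf v\}$, define
$$\Psi(\mathbf x)=\sum_i\frac{x_i^{1-\beta}}{\beta-1},\qquad\Phi(\mathbf x)=\Psi(\mathbf x)+\sum_j\frac{o_j^{1-\beta}}{\kappa(\beta-1)}.$$
The function $\Phi-\Psi$ is convex with gradient $\mathbf w$. The function $\Phi$ is strictly convex, and it tends to infinity as a rate or an offer tends to zero. It therefore has a unique minimizer. Its optimality conditions are exactly $\mathbf x=\mathbf d$, and every equilibrium lies in this set. So the minimizer is the unique equilibrium $\mathbf x^*$.

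The vector $\mathbf d$ minimizes $\Psi(\mathbf p)+\mathbf w\cdot\mathbf p$ over $0<\mathbf p\le\mathbf b$. Together with convexity, this gives
$$\begin{aligned}\dot\Phi&\le\Psi(\mathbf d)-\Psi(\mathbf x)+\mathbf w\cdot(\mathbf d-\mathbf x)\\&\le\Psi(\mathbf x^*)-\Psi(\mathbf x)+\mathbf w\cdot(\mathbf x^*-\mathbf x)\ \le\ \Phi(\mathbf x^*)-\Phi(\mathbf x).\end{aligned}$$
At time $t_1$ we have $\Phi\le\rho^{O(\beta)}$, which also implies $x_i^*\ge\rho^{-O(1)}$. Feasible rates are at most $\rho^2$, so $\Phi$ is $\rho^{-O(\beta)}$-strongly convex. Hence $\|\mathbf x(t)-\mathbf x^*\|_2^2\le\rho^{O(\beta)}e^{-(t-t_1)}$. The theorem follows because $\beta=O(\log\rho)$. □

With $\epsilon=\frac12$, the current allocation meets the guarantee of Theorem 6, up to a factor of 2, after time $O(\frac1\gamma\log^2\rho)$.

### 3.2 Leontief utilities

**Corollary 8.** *Let $L=1+\lfloor\log_2(1/a_{\min})\rfloor$. There is a protocol in which each resource measures at most $L$ aggregate loads and which, with probability at least $1-1/N$, has an $O(L\log^3N)$-fair equilibrium for every population.*

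*Proof.* Split resource $j$ into parts $(j,k)$ of capacity $2^kc_j/L$, for $0\le k<L$. A type with $2^{-k-1}<a_{rj}\le2^{-k}$ uses only part $(j,k)$ of $j$, with coefficient $2^ka_{rj}\in(\frac12,1]$. At most $N^2$ parts are used, so Theorem 6 gives ratio $O(\log^3N)$ in the split network.

Every allocation feasible there is feasible in the original network. Conversely, if $\mathbf x'$ is feasible in the original network, then $\mathbf x'/L$ is feasible in the split one, and $U(\mathbf x'/L)\ge U(\mathbf x')/L$. □

## 4 A Matching Lower Bound

**Theorem 9.** *Let $N=2^{8h}$ for an integer $h\ge2$. There is a bandwidth allocation network with unit capacities, and at most $N$ links and $N$ routes, on which every $\alpha$-fair monotone aggregate protocol has $\alpha=\Omega(\log^3N)$.*

The links are the pairs $(g,u)$ with $1\le g\le h$ and $1\le u\le2^h$. A *block* is an interval obtained from $\{1,\dots,2^h\}$ by halving zero or more times.

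Let $\chi\in\{-1,1\}^{2^h}$ be a random vector with uniform, 4-wise independent coordinates and at most $16^h$ possible values. For example, evaluate a random polynomial of degree at most 3 over $\mathbb F_{2^h}$ at every point, and keep one bit of each value.

The routes are the single links and the nonempty sets
$$S(J,\chi,\mathbf e)=\{(g,u):u\in J,\ \chi_u=e_g\},$$
where $J$ is a block, $\chi$ is one of the possible values, and $\mathbf e\in\{-1,0,1\}^h$. There are at most $h2^h+2\cdot96^h\le N$ routes.

We first show that no reduction of the capacities improves on Theorem 1 in this network.

**Lemma 10.** *For every vector $\mathbf v$ with entries in $(0,1]$, there is a nonzero flow $\mathbf z$ with $\mathbf y(\mathbf z)\le\mathbf v$ and $|\{j:y_j(\mathbf z)=v_j\}|=\Omega(h^3)\,\|\mathbf z\|_1$.*

*Proof.* Let $A$ be the supremum of $|\{j:y_j(\mathbf z)=v_j\}|/\|\mathbf z\|_1$ over nonzero flows with $\mathbf y(\mathbf z)\le\mathbf v$. For each $g$ and each block $J$, define $q=q_g(J)$ by requiring the vector
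$$\theta_u=\max\{1-v_{gu}/q,\ 0\},\qquad u\in J,$$
to have Euclidean norm $\frac12$. This determines a unique $q\in(0,2]$. Let $\nu_g(J)\ge1$ be the number of $u\in J$ with $v_{gu}<q$, and put $W_g(J)=\nu_g(J)/\sqrt{q_g(J)}$. We bound these quantities from above in terms of $A$, and then from below.

*Step 1: filling many links.* We use the fourth moment method [3]. For every vector $\mathbf p$, we have $\mathbb E\langle\chi,\mathbf p\rangle^2=\|\mathbf p\|_2^2$ and $\mathbb E\langle\chi,\mathbf p\rangle^4\le3\|\mathbf p\|_2^4$. Hölder's inequality gives $\mathbb E|\langle\chi,\mathbf p\rangle|\ge\|\mathbf p\|_2/\sqrt3$. The left side is the support function of the compact convex set $\{\mathbb E[\phi(\chi)\chi]:|\phi|\le1\}$. This set therefore contains the ball of radius $\frac12$.

Fix a block $J$. For each $g$, we can thus choose $\phi_g$ with $|\phi_g|\le1$ and $\mathbb E[\phi_g(\chi)\chi_u]=-\theta_u$ for all $u\in J$.

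Let $T>0$ and draw $\chi$. If $q=q_g(J)\le T/2$, set $e_g=\pm1$ with probability $(q/T)(1\pm\phi_g(\chi))$, and $e_g=0$ with the remaining probability. If $q>T/2$, set $e_g=0$. In the first case, each $u\in J$ has
$$\Pr[(g,u)\in S(J,\chi,\mathbf e)]=\frac qT(1-\theta_u)=\frac{\min\{q,v_{gu}\}}T .$$
Send $T$ units of flow according to this distribution, discarding the empty set. The flow respects $\mathbf v$, and it fills at least $\nu_g(J)$ links for each $g$ with $q_g(J)\le T/2$. Hence, for every $p>0$,
$$\sum_{g:\,q_g(J)\le p}\nu_g(J)\le2Ap.$$
Group the indices $g$ by the ranges $p/2<q_g(J)\le p$, for $p=2,1,\frac12,\dots$. This gives
$$\sum_gW_g(J)\le2\sqrt2A\sum_p\sqrt p\le14A.\tag{6}$$

*Step 2: descending through the blocks.* Let $J_0$ be the whole interval. For $k=1,\dots,h$, let $J_k$ be a uniformly random half of $J_{k-1}$. Fix $g$, and write $q_k,\nu_k,W_k$ for the values at $J_k$. The sequence $q_k$ is non-decreasing.

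Call step $k$ *light* if $J_k$ holds at most half of the squared norm of the vector $\theta$ of $J_{k-1}$. Each step is light with probability at least $\frac12$.

Raising $q$ from $q_{k-1}$ to $q_k$ changes at most $\nu_k$ coordinates of $\theta$ in $J_k$, each by at most $1-q_{k-1}/q_k$. At a light step, the triangle inequality gives
$$\sqrt{\nu_k}\Big(1-\frac{q_{k-1}}{q_k}\Big)\ge\frac12-\frac1{2\sqrt2}\ge\frac17 .$$
Since $1-p\le4(1-p^{1/4})$ on $[0,1]$, it follows that $q_k^{1/4}-q_{k-1}^{1/4}\ge1/(28\sqrt{W_k})$. As $q_h\le2$, summing gives $\sum_{k\text{ light}}W_k^{-1/2}\le34$.

If there are $R$ light steps, Hölder's inequality yields
$$R^3\le\Big(\sum_{k\text{ light}}W_k\Big)\Big(\sum_{k\text{ light}}W_k^{-1/2}\Big)^2\le34^2\sum_{k=1}^hW_k .$$
Also $\mathbb ER^3\ge(h/2)^3$. Sum over the $h$ values of $g$, and apply (6) to $J_1,\dots,J_h$. We obtain $h(h/2)^3\le34^2\cdot14Ah$, so $A=\Omega(h^3)$. □

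It remains to show that every fair monotone aggregate protocol behaves as if it had chosen some vector $\mathbf v$.

*Proof of Theorem 9.* Let $K=\lceil4\alpha\rceil$. First put $K$ agents with peak rate 1 on every route. Let $\bar{\mathbf y}\le\mathbf 1$ be the loads of an equilibrium, and let $p_r=d_r(\bar{\mathbf y},1)$. Feasibility gives $p_r\le1/K$. Fairness for $U=\min$ gives $p_r\ge1/(\alpha KN)$. Put
$$\eta=\frac1N\min_rp_r,\qquad v_j=\bar y_j-p_{\{j\}}-\eta\,|\{r:j\in S_r\}| .$$
Since $\bar y_j\ge Kp_{\{j\}}$, we have $v_j\in(0,1]$. Take $\mathbf z$ from Lemma 10, and let $F=\{j:y_j(\mathbf z)=v_j\}$.

We now build a second population together with an allocation.

- On each route $r$, divide the rate $z_r+\eta$ among agents with rates in $[\eta,2\eta]$.
- For each $j\in F$, add one agent on route $\{j\}$ with rate $p_{\{j\}}$ and peak rate 1.

The resulting loads satisfy $\mathbf y\le\bar{\mathbf y}$, with equality on $F$. So the agents of the second kind receive exactly their demands. For an agent of the first kind,
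$$d_r(\mathbf y,\eta)\le\eta\le x_i\le p_r\le d_r(\mathbf y,1).$$
By continuity, we can choose its peak rate in $[\eta,1]$ so that its demand is $x_i$. The allocation is then an equilibrium.

Its throughput is at most $\|\mathbf z\|_1+N\eta+|F|/K\le\|\mathbf z\|_1+|F|/(2\alpha)$. The agents of the second kind could instead receive total rate $|F|$. Fairness therefore requires $|F|/\alpha\le\|\mathbf z\|_1+|F|/(2\alpha)$. This gives $\alpha\ge|F|/(2\|\mathbf z\|_1)=\Omega(h^3)$. □

When $\alpha\le N$, both populations have $N^{O(1)}$ agents and peak rates at least $N^{-O(1)}$. If each peak rate is represented by a private link, the truncated protocols are $O(\log N)$-fair on these populations [10, Theorem 3].

## 5 Two Small Networks

The first part below shows that identical links must be treated differently. The second shows that the factor $1/a_{\min}$ in Theorem 6 is necessary when each resource measures only its total load.

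**Proposition 11.** *An $\alpha$-fair monotone aggregate protocol has $\alpha\ge k/2$ in each of these cases:*

1. *There are $k$ unit links, one route through all of them, and $k$ single-link routes that share one demand function.*
2. *There is one unit resource and two types, with coefficients $1$ and $1/k$.*

*Proof.* Call the long route, or the type with coefficient 1, *heavy*. Call the other types *light*. Let all peak rates be $k$. In case 1, if the light types have equal numbers of agents, then all links have the same equilibrium load. Indeed, each load solves the same equation, with the load on one side and a non-increasing function of it on the other.

First take one heavy agent and $k$ agents of each light type. By feasibility, the light demands, counted once per type, sum to at most 1. By fairness for $U=\min$, the heavy demand is some $p>0$.

Next take more than $1/p$ heavy agents and one agent of each light type. The heavy demand is now below $p$, so the load is higher than before. The light demands therefore still sum to at most 1. The throughput is at most 2, while the optimum is at least $k$. □

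## Open Problems

1. Theorem 9 uses peak rates and a population chosen with knowledge of the protocol. What is the best ratio if either assumption is dropped?
2. For Leontief utilities, what is the optimal tradeoff between the number of aggregates and the fairness ratio?
3. Is there an analogue of Theorem 6 when agents can split their flow among routes?

## References

[1] Y. Afek, Y. Mansour, and Z. Ostfeld. Phantom: a simple and effective flow control scheme. *Proceedings of ACM SIGCOMM*, 1996.

[2] B. Awerbuch and R. Khandekar. Stateless distributed gradient descent for positive linear programs. *Proceedings of STOC*, 2008.

[3] B. Berger. The fourth moment method. *SIAM Journal on Computing*, 26(4), 1997.

[4] D. Bertsimas, V. Farias, and N. Trichakis. The price of fairness. *Operations Research*, 59(1), 2011.

[5] Y. Cao, Y. Ding, and D. Granot. Tight bounds for the price of fairness. arXiv:2311.18339.

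[6] S. Cho and A. Goel. Pricing for fairness: distributed resource allocation for multiple objectives. *Proceedings of STOC*, 2006.

[7] B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46, 1985.

[8] A. Goel, R. Hulett, and B. Plaut. Markets beyond Nash welfare for Leontief utilities. arXiv:1807.05293.

[9] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44(4), 2006.

[10] A. Goel and H. Nazerzadeh. Price based protocols for fair resource allocation: convergence time analysis and extension to Leontief utilities. Full version of a paper in *Proceedings of SODA*, 2008.

[11] J. Jaffe. Bottleneck flow control. *IEEE Transactions on Communications*, 29(7), 1981.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

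[13] F. Kelly, A. Maulloo, and D. Tan. Rate control in communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49, 1998.

[14] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *Proceedings of FOCS*, 2000.

[15] J. Marašević, C. Stein, and G. Zussman. A fast distributed stateless algorithm for α-fair packing problems. arXiv:1502.03372.

[16] A. Marshall and I. Olkin. *Inequalities: Theory of Majorization and Its Applications*. Academic Press, 1979.

[17] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8(5), 2000.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[19] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

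## A Majorization

Let $P_k(\mathbf x)$ be the sum of the $k$ smallest coordinates of $\mathbf x$. We use a classical theorem [16, 9]: if $P_k(\mathbf x)\ge P_k(\mathbf x'')$ for all $k$, then $U(\mathbf x)\ge U(\mathbf x'')$ for every symmetric, concave, non-decreasing $U$.

**Lemma 12.** *Let $\mathbf x,\mathbf x'\ge0$ and $\alpha\ge1$. Suppose $\sum_i\min\{x_i'/\alpha,t\}\le\sum_i\min\{x_i,t\}$ for all $t>0$. Then $\alpha U(\mathbf x)\ge U(\mathbf x')$ for every canonical $U$.*

*Proof.* We have
$$P_k(\mathbf x)=\max_{t\ge0}\Big(\sum_i\min\{x_i,t\}-(n-k)t\Big),$$
with the maximum attained at the $k$-th smallest coordinate. So $P_k(\mathbf x)\ge P_k(\mathbf x'/\alpha)$ for all $k$, and $U(\mathbf x)\ge U(\mathbf x'/\alpha)$. Concavity and $U(0)=0$ give $U(\mathbf x'/\alpha)\ge U(\mathbf x')/\alpha$. □

## B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\psi(s)=\exp G(\kappa(\lambda-s))-1$ and $s_0=\lambda-(\ln4)/\kappa$. The function $\psi$ is negative for $s<s_0$ and positive for $s>s_0$. Since $f(s)e^{-\kappa s}$ is non-increasing,
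$$\int\psi(s)f(s)\,ds\le f(s_0)e^{-\kappa s_0}\int\psi(s)e^{\kappa s}\,ds .$$
Substituting $p=e^{\kappa(\lambda-s)}$ turns the last integral into a positive multiple of
$$\int_0^\infty\Big(e^{(p^2-p^3/4)/32}-1\Big)\frac{dp}{p^2}.$$

- On $[0,4]$ the exponent lies in $[0,2/27]$, where $e^u-1\le1.1u$. This range contributes at most $\frac{1.1}{32}\int_0^4(1-p/4)\,dp<0.07$.
- On $[4,8]$ the integrand is non-positive.
- On $[8,\infty)$ the exponent is at most $-2$. This range contributes at most $-(1-e^{-2})/8<-0.1$.

The integral is negative, so $\mathbb E\psi(\xi)\le0$. □

*Proof of Lemma 3.* Put $u=\kappa(\mathbb EX-\xi)\le0$. Jensen's inequality gives $\mathbb Ee^{2\kappa(X-\xi)}\ge e^{2u}$.

Each summand $Y$ of $X$ satisfies $3\kappa Y\le1$ and $9\kappa^2Y^2\le Y/4$. Since $e^p\le1+p+p^2$ on $[0,1]$, we get $\mathbb Ee^{3\kappa Y}\le\exp\big((3\kappa+\frac14)\mathbb EY\big)$. By independence and $\mathbb EX\le2$,
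$$\mathbb Ee^{3\kappa(X-\xi)}\le e^{3u+1/2}\le2e^{2u}.$$
Hence $\mathbb E\,G(\kappa(X-\xi))\ge e^{2u}/64>0$. If $u\ge-1$, this is at least $e^{-2}/64>1/500$. □
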